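\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}
\theoremstyle{plain}
\newtheorem{result}{Result}[section]
\newtheorem{corollary}[result]{Corollary}
\newtheorem{lemma}[result]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[result]{Assumption}

\title{Asymptotics of Denoising Autoencoders without Replicas:\\ a Counterexample and a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui and Zdeborov\'a used the replica method to describe a two-layer denoising autoencoder trained on a Gaussian mixture, with a number of samples $n=\alpha d$ proportional to the dimension. We show that their main result cannot be proved at full strength, because it is false. For a single $\tanh$ unit and an isotropic binary mixture with suitable parameters, no solution of their self-consistent equations gives the norm of the trained weights. We then prove a corrected statement by direct arguments. The formulae for the skip connection, the test error and the cosine similarity hold at every $\alpha$. For smooth bounded activations and a non-degenerate population risk, the self-consistent equations hold at large $\alpha$ up to an error $e^{-c\sqrt\alpha}$, for any number of hidden units and clusters.
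\end{abstract}

\section*{Introduction}

Denoising autoencoders (DAEs) are among the simplest relatives of the networks used in diffusion models. A solvable non-linear example was proposed by Cui and Zdeborov\'a \cite{CZ}. Their main result has two halves. The first gives the learnt skip connection, and expresses the learning metrics through a few summary statistics of the trained weights. The second asserts that these statistics solve a finite system of equations. The derivation rests on the replica-symmetric ansatz, and we know of no rigorous proof.

Our aim was a short proof of the whole statement. We do not reach it, and we show that the second half does not hold in the generality claimed.

\subsection*{Main contributions}
\begin{itemize}
\item We prove the first half at every sample complexity (Result \ref{res:metrics}). The key observation is that the output of the bottleneck has bounded rank.
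\item We disprove the second half (Result \ref{res:counter}). The counterexample is the first example of \cite{CZ}, with other values of the cluster variance, the regularization and the sample complexity.
\item We recover the entire system, up to an error $e^{-c\sqrt\alpha}$, when $\alpha$ is large and the population risk is non-degenerate (Result \ref{res:positive}). All the equations come from one leave-one-out estimate. This is weaker than the claim of \cite{CZ}: it needs extra hypotheses, has an error term, and does not cover moderate $\alpha$.
\end{itemize}
The proofs use only textbook probability \cite{Ver}. They involve no replicas, state evolution or Kac--Rice formula, and no lemma of \cite{CZ}.

\subsection*{Related works}
\paragraph{Theory of autoencoders --} The reduction of the DAE risk to a loss of finitely many projections is due to \cite{CZ}; see also \cite{Cui}. Ref.~\cite{Men} extends the replica analysis to another data model.

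\paragraph{Rigorous exact asymptotics --} Convex losses on Gaussian mixtures are treated in \cite{Lou}. The closest non-convex results concern single-index losses. Vilucchio et al.~\cite{Vil} combine Gordon's inequality with message passing, under weak convexity and a stability condition. Montanari and Saeed \cite{MS}, building on \cite{AMS}, use the Kac--Rice formula at large $\alpha$ for losses of bounded curvature. The DAE loss meets neither curvature hypothesis (Section \ref{sec:role}). Ref.~\cite{LAP} proves state evolution for an algorithm with discontinuous proximal maps. Our positive result combines two known ideas: the leave-one-out method of El Karoui et al.~\cite{EK1,EK2}, and the transfer of local convexity from the population to the sample \cite{MBM}.

\paragraph{Failure of replica symmetry --} That a replica-symmetric prediction may violate a counting bound is an old observation about storage capacities \cite{BHK}. Our counterexample follows this idea. Its scaling, with many samples and a weak signal, resembles the one in which Montanari and Zhou \cite{MZ} relate empirical risks to tensor PCA.

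\section{Setting}

\paragraph{Data model} The $n$ training pairs $(\bx^j,\tilde\bx^j)$ are independent copies of
\[
\bx\sim\sum_{k=1}^K\rho_k\,\mathcal N(\bmu_k,\Sigma_k),\qquad \tilde\bx=a\bx+\bxi,\qquad \bxi\sim\mathcal N(0,\Delta I_d),\qquad a=\sqrt{1-\Delta},
\]
with $\bxi$ independent of $\bx$. We write $\E_{\mathcal D}$ for the expectation over the training set, and $\langle\cdot\rangle$ for the empirical average over $j\le n$. Unmarked norms are Euclidean or Frobenius.

\paragraph{DAE model} Let $W\in\R^{p\times d}$ stand for the matrix $\bm w/\sqrt d$ of \cite{CZ}. We denote by $(\hat b,\hat W)$ any measurable global minimizer of
\begin{equation}\label{eq:risk}
\frac12\sum_{j=1}^n\big\|\bx^j-b\tilde\bx^j-W^\top\sigma(W\tilde\bx^j)\big\|^2+\frac{\lambda d}2\|W\|^2 .
\end{equation}
The first factor $\frac12$ is absent from the main text of \cite{CZ} but present in its derivation. The self-consistent equations refer to the normalization \eqref{eq:risk}.

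\paragraph{Learning metrics} The test error $\mse$ is the mean of $\|\bx-\hat b\tilde\bx-\hat W^\top\sigma(\hat W\tilde\bx)\|^2$ over a fresh pair and the training set. The cosine similarity $\theta_{ik}$ is the mean cosine between the $i$-th row of $\hat W$ and $\bmu_k$, when defined. The summary statistics of $W$ are
\[
q=WW^\top,\qquad q_k=W\Sigma_kW^\top,\qquad m_k=W\bmu_k .
\]

\paragraph{High-dimensional limit} We let $d\to\infty$ with $\alpha=n/d$ and all other parameters fixed. ``With high probability'' (w.h.p.) and $o(1)$ refer to this limit, in probability for random quantities.

\section{Asymptotic formulae for DAEs}

\begin{assumption}\label{as:data}
The $\Sigma_k$ have bounded operator norms and are diagonal in a common orthonormal basis, in which we work. Put $\gamma_i=((\Sigma_k)_{ii})_{k\le K}$ and $\tau_i=(\sqrt d(\bmu_k)_i)_{k\le K}$. The empirical law of $(\gamma_i,\tau_i)_{i\le d}$ converges to a law $\nu$, weakly and with its second moments, which are finite. Moreover $\max_i\dist(\gamma_i,\operatorname{supp}\nu_\gamma)\to0$, where $\nu_\gamma$ is the law of $\gamma$.
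\end{assumption}
This is the assumption of \cite{CZ}, with bounded spectra and without outliers that $\nu$ cannot see.

\begin{assumption}\label{as:reg}
$\lambda>0$, $0<\Delta\le1$, and $\sigma$ is continuous with at most polynomial growth.
\end{assumption}

Let $\bar\gamma=\sum_k\rho_k\int\gamma_k\,d\nu$ and $b_\star=a\bar\gamma/(a^2\bar\gamma+\Delta)$. For $z=(y,x)\in\R^p\times\R^p$, which stands for $(W\bx,W\bxi)$, define
\[
h=ay+x,\qquad r=y-b_\star h,\qquad \ell(z;q)=\tfrac12\sigma(h)^\top q\,\sigma(h)-\sigma(h)^\top r .
\]
Given $(q,q_k,m_k)$, draw $k$ with probability $\rho_k$, and then $\omega=(\omega_y,\omega_x)\sim\mathcal N(m_k,q_k)\otimes\mathcal N(0,\Delta q)$. We write $\E$ for the average over $(k,\omega)$, and $\E_k$ for the average given $k$.

\begin{result}[Learning metrics]\label{res:metrics}
Under Assumptions \ref{as:data} and \ref{as:reg}, for every $\alpha>0$, we have $\E_{\mathcal D}(\hat b-b_\star)^2\to0$ and
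\begin{equation}\label{eq:mse}
\mse=\E_{\mathcal D}\big[\mse_\circ(\hat b)+2\,\E\,\ell(\omega;q)\big]+o(1),\qquad
\theta_{ik}=\E_{\mathcal D}\frac{(m_k)_i}{\sqrt{q_{ii}}\,\|\bmu_k\|}.
\end{equation}
Here $(q,q_k,m_k)$ are the statistics of $\hat W$, and $\mse_\circ(b)=d\Delta b^2+(1-ab)^2\sum_k\rho_k(\|\bmu_k\|^2+\Tr\Sigma_k)$.
\end{result}

These are the formulae of \cite{CZ}, with two precautions. The term $\mse_\circ$ has order $d$, so we do not replace its ingredients by their limits. We also keep $\E_{\mathcal D}$ outside, since symmetries such as $W\mapsto-W$ can make $\E_{\mathcal D}m_k$ vanish.

We now recall the self-consistent equations. Given $V,V_k\succeq0$, set $\mathsf V_k=\diag(V_k,\Delta V)$. The proximal point is $z=\omega+\mathsf V_k^{1/2}\zeta$, where $\zeta$ minimizes $\frac12\|\zeta\|^2+\ell(\omega+\mathsf V_k^{1/2}\zeta;q)$. For differentiable $\sigma$ it satisfies
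\begin{equation}\label{eq:prox}
z=\omega-\mathsf V_k\,g,\qquad g=(g_y,g_x)=\nabla_z\ell(z;q).
\end{equation}
With $\sigma=\sigma(h)$ evaluated at this point, the first block of equations is
\begin{equation}\label{eq:hat}
\begin{gathered}
\hat m_k=-\alpha\rho_k\E_k g_y,\qquad \hat q_k=\alpha\rho_k\E_k\, g_yg_y^\top,\qquad \hat V_kq_k=\alpha\rho_k\E_k\, g_y(\omega_y-m_k)^\top,\\
\hat q=\alpha\Delta\,\E\, g_xg_x^\top,\qquad \hat Vq=\alpha\,\E\big[g_x\omega_x^\top+\sigma\sigma^\top q\big].
\end{gathered}
\end{equation}
Put $M=\lambda I_p+\hat V+\sum_k\gamma_k\hat V_k$, $u=\sum_k\tau_k\hat m_k$ and $P=\hat q+\sum_k\gamma_k\hat q_k$. The second block is
\begin{equation}\label{eq:plain}
\begin{gathered}
V=\int M^{-1}d\nu,\qquad V_k=\int\gamma_kM^{-1}d\nu,\qquad m_k=\int\tau_kM^{-1}u\,d\nu,\\
q=\int M^{-1}(P+uu^\top)M^{-1}d\nu,\qquad q_k=\int\gamma_kM^{-1}(P+uu^\top)M^{-1}d\nu .
\end{gathered}
\end{equation}
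For $p=1$ this is exactly the system of \cite{CZ}, rewritten with \eqref{eq:prox}. For $p>1$ we have corrected the order of the matrix factors; for instance, \cite{CZ} prints $M^{-2}(\cdots)$. The second half of the main result of \cite{CZ} says that the limiting statistics of $\hat W$ are part of a solution.

\begin{result}[The equations can fail]\label{res:counter}
Let $p=1$, $\sigma=\tanh$, $K=2$, $\rho_{1,2}=\frac12$, $\bmu_1=-\bmu_2=(1,\dots,1)/\sqrt d$ and $\Sigma_{1,2}=s^2I_d$. Put $t^2=a^2s^2+\Delta$. There are absolute constants $c,C,\kappa_0>0$ with the following property. Fix $\Delta\in(0,1]$ and $\kappa\ge\kappa_0$, take $\alpha$ large enough, and set
\[
s=\alpha,\qquad \lambda=s\sqrt{\alpha\Delta}/\kappa .
\]
\begin{enumerate}
\item[(i)] Every limit point of $t^2\,\E_{\mathcal D}\|\hat W\|^2$ as $d\to\infty$ lies in $[c,C\kappa^2]$.
\item[(ii)] The system \eqref{eq:prox}--\eqref{eq:plain} has no solution with $t^2q\in[c,c\kappa^4]$.
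\end{enumerate}
In particular, for $\kappa^2>C/c$, no solution gives the true value of $q$.
\end{result}

None of $\alpha,s,\lambda$ depends on $d$, so the hypotheses of \cite{CZ} are met. Dropping the factor $\frac12$ in \eqref{eq:risk} only replaces $\kappa$ by $2\kappa$ in (i), and does not rescue the claim.

A positive result therefore needs a further hypothesis. Ours bears on the population risk $R(W)=\E_{\bx,\bxi}\,\ell((W\bx,W\bxi);WW^\top)$.

\begin{assumption}\label{as:pop}
$\sigma$ is $C^3$, and is bounded together with its first three derivatives. There are $c_0,N_0>0$, independent of $d$, such that the set $\mathcal M$ of minimizers of $R$ has between $1$ and $N_0$ elements, all of norm at most $N_0$, and
\[
R(W)-\min R\ge c_0\dist(W,\mathcal M)^2\qquad\text{for all }W .
\]
\end{assumption}

\begin{result}[The equations at large sample complexity]\label{res:positive}
Under Assumptions \ref{as:data}, \ref{as:reg} and \ref{as:pop}, there are $\alpha_0,c>0$ such that the following holds w.h.p.\ for each $\alpha\ge\alpha_0$. The statistics of $\hat W$ are within $e^{-c\sqrt\alpha}$ of the components $(q,q_k,m_k)$ of a tuple that satisfies \eqref{eq:plain} exactly and \eqref{eq:hat} up to an additive error $e^{-c\sqrt\alpha}$.
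\end{result}

\begin{corollary}[Test error]
In the setting of Result \ref{res:positive}, w.h.p.\ the test error conditional on the training set is within $e^{-c'\sqrt\alpha}$ of $\mse_\circ(\hat b)+2\E\ell(\omega;q)$, evaluated at that tuple. Here $c'>0$, and $\alpha_0$ is increased if necessary.
\end{corollary}
This follows from the identity \eqref{eq:expand} below, since $\E\ell(\omega;q)$ is H\"older continuous in $(q,q_k,m_k)$ on bounded sets. The three results are proved in Appendices \ref{app:metrics}, \ref{app:counter} and \ref{app:positive}.

\paragraph{Example: isotropic binary mixture} Take the model of Result \ref{res:counter}, now with a fixed $s>0$. We check Assumption \ref{as:pop} for small $\Delta$. Put $\beta=\Delta/t^2$ and $m=m_1$. Given the cluster, $h$ and $r$ are independent, so
\[
R=\tfrac q2\,\E\sigma(h)^2-\beta m\,\E\sigma(h),\qquad h\sim\mathcal N(am,t^2q).
\]
By rotational symmetry around $\bmu_1$ we may take $d=2$ and $\bmu_1=(1,0)$. As $\Delta\to0$, the function $\beta^{-2}R(\sqrt\beta\,w)$ converges in $C^2$ on compact sets to $\frac12\|w\|^2(w_1^2+s^2\|w\|^2)-w_1^2$. This polynomial has exactly two minimizers, $\pm((1+s^2)^{-1/2},0)$, and both are non-degenerate. They persist for small $\Delta$, and remain on the axis by reflection symmetry. Finally, $R\ge q(c\min(q,1)-\beta)\ge\beta q$ once $q\ge C\beta$. This gives quadratic growth outside a compact set of $w$.

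\section{The role of the unbounded curvature}\label{sec:role}

This section is interpretive, and the proofs do not use it.

\paragraph{Why the equations fail} In the isotropic model, the term $\sum_j\sigma(h^j)r^j$ is a Gaussian process in $W$, conditionally on the labels and noisy inputs. At large $Q=t^2q$, the unit $\tanh$ is almost a sign function. Counting sign patterns bounds the normalized maximum of the process by $CQ^{1/2}$. The equations treat this maximum as if it had order $Q^{3/4}$. Balancing each against the regularization gives $Q\lesssim\kappa^2$ and $Q\asymp\kappa^4$ respectively.

\paragraph{Why they are nearly right} The second derivative of $\ell$ in $h$ contains $-r\sigma''(h)$. It is unbounded below for every smooth non-affine $\sigma$. Under Assumption \ref{as:pop}, however, only samples with a large residual $r$ can spoil local convexity, and these are exponentially rare. We show that the equations are exact once $r$ is clipped. We do not know whether the error due to the clipping can be removed.

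\section*{Conclusion}
The formulae of \cite{CZ} for the learning metrics hold in general. The self-consistent equations do not, but they are accurate to all orders in $1/\alpha$ under Assumption \ref{as:pop}. Our counterexample uses parameters far from those simulated in \cite{CZ}, and does not conflict with the agreement observed there. Bounding the error at moderate $\alpha$, or for unbounded activations, is left open.

\appendix

\section{Proof of Result \ref{res:metrics}}\label{app:metrics}

Let $X,\Xi,\tilde X$ be the $n\times d$ matrices of clean samples, noises and noisy samples. Standard Gaussian bounds show that, outside an event of probability $O(e^{-cd})$,
\begin{equation}\label{eq:event}
\|X\|_\op+\|\Xi\|_\op\le C\sqrt{n+d},\qquad \max_j(\|\bx^j\|+\|\bxi^j\|)\le C\sqrt d,\qquad \|\tilde X\|^2\ge\Delta nd/2 ,
\end{equation}
with $C$ independent of $\alpha$. The last bound holds because $\|\tilde X\|^2/\Delta$ stochastically dominates a $\chi^2_{nd}$ variable.

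\paragraph{Weights} Put $E=X-\hat b\tilde X$ and $Y=\sigma(\tilde X\hat W^\top)\hat W$. The matrix $Y$ has rank at most $p$. Comparing $(\hat b,\hat W)$ with $(\hat b,0)$ in \eqref{eq:risk} gives
\[
\|Y\|^2+\lambda d\|\hat W\|^2\le2\Tr(E^\top Y)\le2\sqrt p\,\|E\|_\op\|Y\| .
\]
Therefore
\begin{equation}\label{eq:apriori}
\|Y\|\le2\sqrt p\,\|E\|_\op,\qquad \lambda d\|\hat W\|^2\le p\|E\|_\op^2 .
\end{equation}

\paragraph{Skip connection} Let $b_0=\Tr(X^\top\tilde X)/\|\tilde X\|^2$. It is bounded on \eqref{eq:event}, and tends to $b_\star$ in probability by Chebyshev's inequality. On \eqref{eq:event}, optimality in $b$ gives
\[
|\hat b-b_0|=\frac{|\Tr(\tilde X^\top Y)|}{\|\tilde X\|^2}\le\frac{2p\|\tilde X\|_\op\|E\|_\op}{\|\tilde X\|^2}=O\Big(\frac{1+|\hat b|}d\Big).
\]
So $\hat b\to b_\star$ in probability, and $\hat b$ and $\|\hat W\|$ are bounded on \eqref{eq:event}.

The complement of \eqref{eq:event} is negligible in expectations. Indeed, comparison with $(0,0)$ gives $\lambda d\|\hat W\|^2\le\|X\|^2$, and optimality in $b$ gives $|\hat b|\le(\|X\|+\|Y\|)/\|\tilde X\|$. Each moment of $\hat b$ and $\|\hat W\|$ is thus at most polynomial in $d$, for $d$ large, and Cauchy--Schwarz applies. In particular $\E_{\mathcal D}(\hat b-b_\star)^2\to0$.

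\paragraph{Learning metrics} With $z=(W\bx,W\bxi)$, expanding the square gives
\begin{equation}\label{eq:expand}
\|\bx-b\tilde\bx-W^\top\sigma(W\tilde\bx)\|^2=\|\bx-b\tilde\bx\|^2+2\ell(z;q)+2(b-b_\star)\,\sigma(h)^\top h .
\end{equation}
For a fresh pair, $z$ has the law of $\omega$, and the first term has mean $\mse_\circ(b)$. At $(\hat b,\hat W)$ the last term has total expectation $o(1)$. This proves the formula for $\mse$. The formula for $\theta_{ik}$ is its definition. \qed

\medskip
We record a consequence for later use. Define
\[
A_jW=(W\bx^j,W\bxi^j),\qquad F(W)=\langle\ell(A_jW;WW^\top)\rangle+\frac\lambda{2\alpha}\|W\|^2 .
\]
If $\sigma$ is bounded, then \eqref{eq:expand} and the optimality of $\hat W$ at $b=\hat b$ give
\begin{equation}\label{eq:almost}
F(\hat W)\le F(W)+o(1),\qquad\text{uniformly over $W$ in any ball of fixed radius about $0$.}
\end{equation}

\section{Proof of Result \ref{res:counter}}\label{app:counter}

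Here $b_\star=as^2/t^2$. Put $s'=s\sqrt\Delta$, $Q=t^2q$ and $v=t^2r/s'$. Then $\lambda=s'\sqrt\alpha/\kappa$, and
\begin{equation}\label{eq:rot}
\begin{pmatrix}h\\ v\end{pmatrix}=\begin{pmatrix}as&\sqrt\Delta\\ \sqrt\Delta&-as\end{pmatrix}\begin{pmatrix}y/s\\ x/\sqrt\Delta\end{pmatrix},\qquad t^2\ell=\tfrac12Q\sigma(h)^2-s'\sigma(h)v .
\end{equation}
The matrix is $t$ times an orthogonal matrix. Constants in this appendix are absolute.

\subsection{The trained weights}

We use three classical facts \cite[Chapters 7 and 8]{Ver}. For $\mathcal S\subset\R^n$, let $\mathrm w(\mathcal S)=\E\sup_{\zeta\in\mathcal S}\eta\cdot\zeta$ with $\eta\sim\mathcal N(0,I_n)$.
\begin{itemize}
\item (Dudley) If $\mathcal S\subset\{\pm1\}^n$ has VC dimension at most $D\ge1$, then $\mathrm w(\mathcal S)\le C\sqrt{nD}$.
\item (Chevet) If $Z$ is an $n\times d$ standard Gaussian matrix and $\mathcal S\subset\{\pm1\}^n$, then $\E\sup_{\zeta\in\mathcal S}\|Z^\top\zeta\|\le C(\mathrm w(\mathcal S)+\sqrt{nd})$.
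\item (Sudakov) If $N$ centered, jointly Gaussian variables are at pairwise $L^2$ distance at least $\epsilon$, their expected maximum is at least $c\epsilon\sqrt{\log N}$.
\end{itemize}

Let $w=tW^\top$, so that $Q=\|w\|^2$. Collect the values of $h$ and $v$ on the $n$ samples into vectors $\bm h$ and $\bm v$. By \eqref{eq:rot},
\[
\bm h=\tilde Xw/t,\qquad \bm v=Zw+\bm v',\qquad \|\bm v'\|_\infty\le\sqrt Q/s,
\]
where $Z$ is a standard Gaussian matrix independent of $\tilde X$. The vector $\bm v'$ comes from the cluster means, and $|\sigma(\bm h)\cdot\bm v'|\le n\sqrt Q/s=\sqrt{ndQ/\alpha}$. The rescaled risk is
\[
\Phi(w):=\frac{\alpha t^2}\lambda F(W)=\frac Q2+\frac{Q\|\sigma(\bm h)\|^2}{2\lambda d}-\frac\kappa{\sqrt{nd}}\,\sigma(\bm h)\cdot\bm v .
\]

\paragraph{A lower bound on $\Phi$} We have $\tanh h=\frac12\int\operatorname{sign}(h-\vartheta)\tanh'(\vartheta)\,d\vartheta$. So for every $w$, the vector $\sigma(\bm h)$ lies in the convex hull of the set $\mathcal S$ of sign patterns that affine half-spaces cut on the rows of $\tilde X$. This set has VC dimension at most $d+1$. Condition on $\tilde X$ and apply the first two facts. The supremum is a $\sqrt n$-Lipschitz function of $Z$, so Gaussian concentration gives $\sup_w\|Z^\top\sigma(\bm h)\|\le C\sqrt{nd}$ w.h.p. Hence, w.h.p.,
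\begin{equation}\label{eq:lower}
\Phi(w)\ge Q/2-C_1\kappa\sqrt Q\qquad\text{for all }w.
\end{equation}

\paragraph{A point where $\Phi$ is negative} Fix $\lceil e^{cd}\rceil$ unit vectors with pairwise inner products in $[-\frac12,\frac12]$. For $\alpha$ large, Hoeffding's inequality and a union bound show that w.h.p.\ $\|\sigma(\bm h)\|^2\ge cn$ at all of them. For two such vectors $w,w'$,
\[
\|\sigma(\bm h)w^\top-\sigma(\bm h')w'^\top\|^2\ge\tfrac12\big(\|\sigma(\bm h)\|^2+\|\sigma(\bm h')\|^2\big)\ge cn .
\]
Condition on $\tilde X$. By Sudakov's inequality and Gaussian concentration, w.h.p.\ one of these vectors has $\sigma(\bm h)\cdot Zw\ge c\sqrt{nd}$. For $\alpha$ large we have $\alpha\le\lambda$ and the contribution of $\bm v'$ is small, so $\Phi(w)\le1-c_1\kappa$ at this vector.

Take $\kappa\ge4/c_1$. By \eqref{eq:almost} and \eqref{eq:lower}, the trained weights satisfy $Q/2-C_1\kappa\sqrt Q\le-c_1\kappa/2$ w.h.p. Thus
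\[
c_1/(2C_1)\le\sqrt Q\le2C_1\kappa .
\]
Appendix \ref{app:metrics} shows that $Q$ is uniformly integrable, which proves (i).

\subsection{The solutions of the equations}

Consider any solution, and put $\Gamma=\E[s^2g_y^2+\Delta g_x^2]$. Here $u=\hat m_1-\hat m_2$, and the equations give
\[
\frac1V=\lambda+\hat V+s^2(\hat V_1+\hat V_2),\quad V_k=s^2V,\quad q_k=s^2q,\quad m_1=-m_2=Vu,\quad q=V^2(\alpha\Gamma+u^2).
\]
In particular $V>0$ and $|m_k|\le\sqrt q$. We extract two consequences.

First, multiply the equation for $1/V$ by $q$ and use \eqref{eq:hat}:
\[
q/V=\lambda q+\alpha\E[g\cdot\omega]+Vu^2+\alpha q\,\E\sigma^2 .
\]
By \eqref{eq:prox}, $\E[g\cdot\omega]=\E[g\cdot z]+V\Gamma$. Also $q/V=V(\alpha\Gamma+u^2)$. Hence $\lambda q+\alpha\E[g\cdot z+q\sigma^2]=0$. With $\psi(h)=\sigma(h)+h\sigma'(h)$, this reads
\begin{equation}\label{eq:radial}
\frac Q\kappa=\sqrt\alpha\,\E[v\psi(h)]-\frac{Q\sqrt\alpha}{s'}\,\E[\sigma(h)\psi(h)] .
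\end{equation}

Second, let $(h_0,v_0)$ be the image of $\omega$ under \eqref{eq:rot}. Given $k$, these are independent Gaussians of variance $Q$, with means at most $\sqrt Q/s$ in absolute value. Equation \eqref{eq:prox} becomes
\begin{equation}\label{eq:disp}
h-h_0=\epsilon\,\sigma'(h)\big(v-Q\sigma(h)/s'\big),\qquad v-v_0=\epsilon\,\sigma(h),\qquad \epsilon=Vs'>0 .
\end{equation}
The mean square of this displacement is $t^2V^2\Gamma$. Since $u^2\le\alpha^2\E g_y^2\le\alpha^2\Gamma/s^2=\Gamma$, the equation for $q$ gives
\begin{equation}\label{eq:size}
\frac Q{\alpha+1}\le\E\big[(h-h_0)^2+(v-v_0)^2\big]\le\frac Q\alpha .
\end{equation}

Now fix $\kappa$ and $\Delta$. Suppose that solutions exist along a sequence $\alpha\to\infty$, with $Q$ tending to a limit in $(0,\infty)$ that we still call $Q$. Realize all the $(h_0,v_0)$ with the same standard Gaussians. By \eqref{eq:size}, both $(h_0,v_0)$ and $(h,v)$ converge in $L^2$ to a pair $(H,H')$ of independent $\mathcal N(0,Q)$ variables. Then \eqref{eq:disp} and \eqref{eq:size} give
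\[
\epsilon\sqrt\alpha\to\sqrt{Q/N},\qquad N=\E\big[\sigma(H)^2+Q\sigma'(H)^2\big].
\]
Decompose
\[
\E[v\psi(h)]=\E[v_0\psi(h_0)]+\E[(v-v_0)\psi(h)]+\E[v_0(\psi(h)-\psi(h_0))].
\]
The first term is $O(1/s)=O(1/\alpha)$. In the other two we insert \eqref{eq:disp} and use the mean value theorem. The functions $\sigma,\sigma',\psi,\psi'$ are bounded and continuous, and $v_0v\to H'^2$ in $L^1$. So \eqref{eq:radial} yields in the limit
\begin{equation}\label{eq:limit}
Q/\kappa=\sqrt{Q/N}\;\E\big[\sigma\psi+Q\sigma'\psi'\big],
\end{equation}
where all functions are evaluated at $H$.

For $\tanh$ we have $\sigma\psi\ge\sigma^2$ and $\sigma'\psi'=2\sigma'^2+H\sigma'\sigma''$. Gaussian integration by parts gives
\[
\E[H\sigma'\sigma'']=\tfrac12\E[(H^2/Q-1)\sigma'^2]\ge-\tfrac12\E\sigma'^2 .
\]
The expectation in \eqref{eq:limit} is therefore at least $N$. It follows that $Q\ge\kappa^2N\ge\kappa^2Q\,\E\sigma'(H)^2$, and so
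\[
1\ge\kappa^2\,\E\sigma'(H)^2\ge c_2\kappa^2\min(1,Q^{-1/2}).
\]
If $c_2\kappa^2>1$, this forces $Q\ge c_2^2\kappa^4$. Thus, for $\alpha$ large, no solution has $Q$ in a given compact subset of $(0,c_2^2\kappa^4)$. This proves (ii). \qed

\section{Proof of Result \ref{res:positive}}\label{app:positive}

The constants $c,C$ below do not depend on $\alpha$ or $d$. We take $\alpha$ large and work on the event \eqref{eq:event}. There $\|A_j\|_\op\le C\sqrt d$, and $\langle\|A_jU\|^2\rangle\le C\|U\|^2$ for all $U$.

\subsection{Clipping and local convexity}

Let $T=\alpha^{1/4}$. Choose a smooth $\chi$ that is the identity on $[-T,T]$, with $|\chi|\le2T$, $0\le\chi'\le1$ and $|\chi''|,|\chi'''|\le C$. Let $\ell_T$ be $\ell$ with $r$ replaced by $\chi(r)$, coordinatewise. For $\|q\|\le C$, its derivatives in $(z,q)$ of order at most three are bounded by $CT$. For a set $J$ of at most two samples, define
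\[
F_J(W)=\frac1n\sum_{j\notin J}\ell_T(A_jW;WW^\top)+\frac\lambda{2\alpha}\|W\|^2 .
\]
At each $W_*\in\mathcal M$ we have $\nabla^2R\succeq2c_0$. On bounded sets, the third derivative of $R$ is bounded uniformly in $d$. So there is a fixed $\delta>0$ such that $\nabla^2R\succeq c_0$ on the closed ball $\mathcal B$ of radius $\delta$ about $W_*$.

\begin{lemma}\label{lem:convex}
W.h.p., $\hat W$ lies in one of these balls. Moreover, for each ball and each $|J|\le2$, we have $\nabla^2F_J\succeq c_0/2$ on $\mathcal B$, and the minimizer of $F_J$ on $\mathcal B$ is within $\delta/2$ of $W_*$.
\end{lemma}

\begin{proof}
We use a standard net bound. Let $f_\vartheta$ be a function of one sample, with $\vartheta$ ranging over a subset of the ball of radius $\alpha$ in $\R^{2pd}$. Suppose that its sub-exponential norm is at most $L(\vartheta)$, where $L\ge1$. Suppose also that $L$, $\E f_\vartheta$ and $\langle f_\vartheta\rangle$ are $\alpha^C$-Lipschitz in $\vartheta$, the last on the event \eqref{eq:event}. An $\alpha^{-C-1}$-net has at most $e^{C'd\log\alpha}$ points. Bernstein's inequality on this net gives, w.h.p.\ and for all $\vartheta$,
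\begin{equation}\label{eq:net}
|\langle f_\vartheta\rangle-\E f_\vartheta|\le C''L(\vartheta)\,\epsilon_\alpha,\qquad \epsilon_\alpha=\sqrt{(\log\alpha)/\alpha}.
\end{equation}

\emph{Values.} By \eqref{eq:apriori}, $\|\hat W\|\le C\sqrt\alpha$ w.h.p. Apply \eqref{eq:net} to $\ell(A_jW;WW^\top)$ on that ball, with $L=C(1+\|W\|^2)$. Together with \eqref{eq:almost} at $W=W_*$, this gives
\[
c_0\dist(\hat W,\mathcal M)^2\le C\epsilon_\alpha(1+\|\hat W\|^2)+o(1).
\]
Since $\|\hat W\|\le N_0+\dist(\hat W,\mathcal M)$, the distance is less than $\delta$ for $\alpha$ large.

\emph{Hessians.} For $W\in\mathcal B$ and $\|U\|=1$, let $f$ be the second derivative of $W\mapsto\ell_T(A_jW;WW^\top)$ in the direction $U$. Then $|f|\le CT(1+\|A_jU\|)^2$. Put $\Lambda=\log\alpha$, and multiply $f$ by a piecewise linear cutoff that equals $1$ for $\|A_jU\|\le\Lambda$ and $0$ for $\|A_jU\|\ge2\Lambda$. The product is bounded by $CT\Lambda^2$, and is $CT\Lambda^2$-Lipschitz in $(A_jW,A_jU,W,U)$. The remainder is at most $CT(\|A_jU\|-\Lambda/2)_+^2$ in absolute value. This last square has sub-exponential norm at most $C$ and mean at most $Ce^{-c\Lambda^2}$. Applying \eqref{eq:net} to the product and to the square gives
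\[
\sup_{W,U}|\langle f\rangle-\E f|\le CT\big(\Lambda^2\epsilon_\alpha+e^{-c\Lambda^2}\big),
\]
which vanishes as $\alpha\to\infty$.

By Gaussian tail bounds, clipping changes $R$ and $\nabla^2R$ on $\mathcal B$ by amounts that vanish as $T\to\infty$. Deleting two samples changes the clipped risk and its Hessian by at most $CT/\alpha$. Finally, \eqref{eq:net} applies to the values of $\ell_T$ as it did to those of $\ell$. So $F_J$ and $\nabla^2F_J$ are uniformly as close to $R$ and $\nabla^2R$ on $\mathcal B$ as we wish, once $\alpha$ is large. The remaining claims follow.
\end{proof}

There are at most $N_0$ balls, so we may treat each separately. Fix one. Let $W_J$ minimize $F_J$ on $\mathcal B$, and put $G_J=\nabla^2F_J(W_J)^{-1}$. If the bound $\nabla^2F_J\succeq c_0/2$ fails on $\mathcal B$, set $W_J=W_*$ and $G_J=0$ instead. These objects are always bounded, and are independent of the samples in $J$. We abbreviate $W=W_\emptyset$, $G=G_\emptyset$, $W_j=W_{\{j\}}$ and $G_j=G_{\{j\}}$.

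\subsection{Removing one sample}

Now fix $\alpha$. The notation $O$ hides constants depending on $\alpha$, and $\tilde O$ also hides powers of $\log d$. Let $g_j$ and $D_j$ be the gradient and Hessian of $\ell_T(\,\cdot\,;WW^\top)$ at $A_jW$. Put $\sigma_j=\sigma(W\tilde\bx^j)$ and $S=\langle\sigma_j\sigma_j^\top\rangle$. Differentiating $F_\emptyset$ once and twice at $W$ gives
\begin{align}
0&=\alpha\langle A_j^\top g_j\rangle+(\lambda+\alpha S)W,\label{eq:grad}\\
\alpha G^{-1}&=\alpha\langle A_j^\top D_jA_j\rangle+(\lambda+\alpha S)\otimes I_d+\Pi.\label{eq:hess}
\end{align}
The operator $\Pi$ collects the mixed derivatives in $z$ and $q$. It has rank at most $2p^2$ and operator norm $O(1)$.

\begin{lemma}\label{lem:cavity}
W.h.p., uniformly in $j$,
\[
\Big\|W-W_j+\frac1nG_jA_j^\top g_j\Big\|=\tilde O(d^{-1}),\qquad \Big\|G^{-1}-\frac1nA_j^\top D_jA_j-G_j^{-1}\Big\|_\op=\tilde O(d^{-1/2}).
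\]
The same holds if one sample has been deleted beforehand.
\end{lemma}

\begin{proof}
Put $[U]=\|U\|+\max_{l\ne j}\|A_lU\|$. The third derivatives of $\ell_T$ are bounded and $\langle\|A_lU'\|^2\rangle\le C\|U'\|^2$. Hence, moving by $U$ within $\mathcal B$ changes $\nabla^2F_{\{j\}}$ by $O([U])$ in operator norm.

Take $U=-G_jA_j^\top g_j/n$. Since $g_j$ is bounded, $\|U\|=O(d^{-1/2})$. Condition on the other samples and on the label of sample $j$. For $l\ne j$, the entries of the $2p\times2p$ matrix $A_lG_jA_j^\top/n$ are then Gaussian, with mean and standard deviation $O(\|A_l\|_\op/n)$. A union bound over $(j,l)$ gives $[U]=\tilde O(d^{-1/2})$. By Taylor's formula,
\[
\nabla F_{\{j\}}(W_j+U)=-A_j^\top g_j/n+\tilde O(d^{-1}).
\]
On the other hand, $\nabla F_\emptyset(W)=0$ says that $\nabla F_{\{j\}}(W)=-A_j^\top g_j/n-\sigma_j\sigma_j^\top W/n$. The two gradients differ by $\tilde O(d^{-1})$, and strong convexity gives the first estimate.

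It follows that $[W-W_j]=\tilde O(d^{-1/2})$, so $\nabla^2F_{\{j\}}(W)=G_j^{-1}+\tilde O(d^{-1/2})$. Sample $j$ contributes $A_j^\top D_jA_j/n+O(d^{-1/2})$ to the Hessian. This is the second estimate.
\end{proof}

To follow all the summary statistics at once, we introduce matrix- and vector-valued measures on the space of $\gamma$:
\[
\mathsf q=\sum_iW^i(W^i)^\top\delta_{\gamma_i},\qquad \mathsf m_k=\sum_iW^i(\bmu_k)_i\,\delta_{\gamma_i},\qquad \mathsf v=\frac1n\sum_iG^{ii}\delta_{\gamma_i}.
\]
Here $W^i$ is the $i$-th column of $W$, and $G^{ii}$ is the corresponding $p\times p$ diagonal block of $G$. Then $q=\int d\mathsf q$, $q_k=\int\gamma_kd\mathsf q$ and $m_k=\int d\mathsf m_k$. We \emph{define} $V=\int d\mathsf v$ and $V_k=\int\gamma_kd\mathsf v$. Both are positive semidefinite, with norm at most $C/\alpha$.

Let $\Theta$ be this family of measures, and $\Theta_J$ its analogue for $(W_J,G_J)$. They have bounded total variation and live on a fixed compact set. They therefore range over a compact metrizable space for weak convergence. By Lemma \ref{lem:cavity}, $\|W-W_j\|=o(1)$. Also $G-G_j$ is the sum of a bounded operator of rank at most $2p$ and an operator of norm $o(1)$. So the distance from $\Theta$ to $\Theta_j$ is $o(1)$, uniformly in $j$.

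Fix a continuous function $\varphi$. Set $B=\diag(\varphi(\gamma_i))_i$ and $A_j^BU=A_j(UB)$. Let $k_j$ be the label of sample $j$. Since $G_j$ is independent of that sample, the Hanson--Wright inequality gives, uniformly in $j$,
\begin{equation}\label{eq:quad}
\frac1nA_j^BG_jA_j^\top=\mathsf V_{k_j}^B+o(1),\qquad \mathsf V_k^B:=\diag\Big(\int\varphi\gamma_k\,d\mathsf v,\ \Delta\int\varphi\,d\mathsf v\Big).
\end{equation}
Applying $A_j^B$ to the first estimate of Lemma \ref{lem:cavity} yields
\begin{equation}\label{eq:field}
A_j^BW=A_j^BW_j-\mathsf V_{k_j}^Bg_j+o(1).
\end{equation}
For $\varphi=1$ this is the proximal equation \eqref{eq:prox} for $\ell_T$, at the point $\omega_j=A_jW_j$.

We have $\|\mathsf V_k\|_\op\|\nabla_z^2\ell_T\|_\op\le CT/\alpha\le\frac12$. So that equation has a unique solution, which is Lipschitz in $\omega$. Call its gradient $g(\omega)$; it also depends continuously on $\Theta$, and on $k$. Its Jacobian is the symmetric matrix $N(\omega)=D(I+\mathsf V_kD)^{-1}$, where $D$ is the Hessian of $\ell_T$ at the solution. Thus
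\begin{equation}\label{eq:gN}
g_j=g(\omega_j)+o(1),\qquad \frac1nD_jA_jG(A_j^B)^\top=N(\omega_j)\mathsf V_{k_j}^B+o(1).
\end{equation}
To see the second relation, put $G'=(G^{-1}-A_j^\top D_jA_j/n)^{-1}$. The resolvent identity gives $(I+A_jG'A_j^\top D_j/n)A_jG=A_jG'$. Now use $\|G'-G_j\|_\op=o(1)$ and \eqref{eq:quad}.

It remains to average over $j$. Let $Y_j$ list $\omega_j$, $A_j^BW_j$, and the numbers $\bmu_k^\top B\bx^j$ and $\bmu_k^\top B\bxi^j$ for $k\le K$. Let $(k,Y)$ be the label and the same list for a fresh sample, with $W$ in place of $W_j$. Given $k$ and the training set, $Y$ is Gaussian. Its mean and covariance are continuous functions of $\Theta$ and of convergent deterministic quantities.

\begin{lemma}\label{lem:lln}
If $f$ is continuous, with polynomial growth in $Y$ uniformly in $\Theta$, then
\[
\langle f(k_j,Y_j,\Theta)\rangle=\E_{k,Y}f(k,Y,\Theta)+o(1).
\]
\end{lemma}

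\begin{proof}
The $Y_j$ have bounded moments, so we may replace $\Theta$ by $\Theta_j$ in the $j$-th term. Let $\eta_j$ be $f(k_j,Y_j,\Theta_j)$ minus its expectation over sample $j$. That expectation equals the right side up to $o(1)$, uniformly in $j$. By exchangeability, it suffices to prove $\E\eta_1\eta_2\to0$.

Let $\eta_1'$ be $\eta_1$ computed from $(W_{\{1,2\}},G_{\{1,2\}})$. It does not involve sample $2$, so $\E\eta_1'\eta_2=0$. By Lemma \ref{lem:cavity}, $\Theta_1$ and $\Theta_{\{1,2\}}$ are $o(1)$ apart. The matrix $W_1-W_{\{1,2\}}$ has norm $o(1)$ and is independent of sample $1$. Hence $\eta_1-\eta_1'\to0$ in probability, and in $L^2$ by the moment bounds. Cauchy--Schwarz concludes.
\end{proof}

\subsection{Self-consistent equations}

Define $\hat m_k,\hat q_k,\hat q$ by \eqref{eq:hat} for the loss $\ell_T$, and put
\[
\hat V_k=\alpha\rho_k\E_kN_{yy},\qquad \hat V=\alpha\E[\Delta N_{xx}+\sigma\sigma^\top].
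\]
By Gaussian integration by parts, all of \eqref{eq:hat} then holds for $\ell_T$. These quantities are continuous functions of $\Theta$, and $S=\E\sigma\sigma^\top+o(1)$. We now test \eqref{eq:hess} once and \eqref{eq:grad} twice. Each time we evaluate the empirical average by \eqref{eq:field}, \eqref{eq:gN} and Lemma \ref{lem:lln}.

\paragraph{Equation for $V$} Multiply \eqref{eq:hess} on the right by $G$, and sum the diagonal blocks with weights $\varphi(\gamma_i)/n$. The left side tends to $(\int\varphi\,d\nu)I_p$, and $\Pi$ contributes $O(1/d)$. The operator $A_j^\top D_jA_jG$ contributes the sum of the two diagonal $p\times p$ blocks of the matrix in \eqref{eq:gN}. Hence
\begin{equation}\label{eq:V}
\int\varphi M\,d\mathsf v=\Big(\int\varphi\,d\nu\Big)I_p+o(1).
\end{equation}

\paragraph{Equation for $m$} Note that $A_j^\top g_j=g_{j,y}(\bx^j)^\top+g_{j,x}(\bxi^j)^\top$. Multiply \eqref{eq:grad} on the right by $B\bmu_{k'}$. For a fresh sample, integration by parts gives
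\begin{equation}\label{eq:stein}
\E_k[g_y\bx^\top]=\E_k[g_y]\bmu_k^\top+\E_k[N_{yy}]W\Sigma_k,\qquad \E_k[g_x\bxi^\top]=\Delta\,\E_k[N_{xx}]W .
\end{equation}
Since $\bmu_k^\top B\bmu_{k'}\to\int\varphi\tau_k\tau_{k'}d\nu$, we obtain
\begin{equation}\label{eq:m}
\int\varphi M\,d\mathsf m_{k'}=\int\varphi\,\tau_{k'}u\,d\nu+o(1).
\end{equation}

\paragraph{Equation for $q$} Multiply \eqref{eq:grad} on the right by $BW^\top$ and insert \eqref{eq:field}. The term $A_j^BW_j$ is handled by \eqref{eq:stein}. The term $-\mathsf V_{k_j}^Bg_j$ produces $\hat q_k$ and $\hat q$. We obtain
\begin{equation}\label{eq:q}
\int\varphi M\,d\mathsf q=\sum_k\hat m_k\int\varphi\,d\mathsf m_k^\top+\int\varphi P\,d\mathsf v+o(1).
\end{equation}

\paragraph{Solving the three identities} Every subsequence of dimensions has a further subsequence along which these errors vanish almost surely, for a countable dense set of $\varphi$. Any limit point of $\Theta$ along it satisfies \eqref{eq:V}, \eqref{eq:m} and \eqref{eq:q} exactly, for all $\varphi$. By Assumption \ref{as:data}, the limiting measures are carried by $\operatorname{supp}\nu_\gamma$. The bound on $G$ gives $0\preceq\mathsf v\preceq(C/\alpha)\nu_\gamma I_p$.

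By \eqref{eq:V}, $M$ is invertible $\nu_\gamma$-almost everywhere, and $M^{-1}$ is the density of $\mathsf v$. This density is bounded, so by continuity $M$ is invertible on the whole support. We can then solve \eqref{eq:m} and \eqref{eq:q} in turn:
\[
\int\varphi\,d\mathsf m_k=\int\varphi\,\tau_kM^{-1}u\,d\nu,\qquad \int\varphi\,d\mathsf q=\int\varphi\,M^{-1}(P+uu^\top)M^{-1}d\nu .
\]
Taking $\varphi=1$ and $\varphi=\gamma_k$ gives \eqref{eq:plain}. Consequently, the statistics of $W$ are within $o(1)$ of an \emph{exact} solution of the system for $\ell_T$. This solution has $\|q\|,\|q_k\|,\|m_k\|\le C$ and $\|\mathsf V_k\|\le C/\alpha$.

\subsection{End of the proof: removing the clipping}

\paragraph{In the equations} Take such a solution. Both $\nabla_z\ell$ and $\nabla_z\ell_T$ are bounded by $C(1+\|z\|)$. For either loss, \eqref{eq:prox} therefore implies $1+\|z\|\le2(1+\|\omega\|)$. If $\|\omega\|\le cT$, every proximal point for $\ell$ has $\|r\|<T$. It then solves the clipped equation, and so equals the proximal point for $\ell_T$. Replacing $\ell_T$ by $\ell$ thus changes the right sides of \eqref{eq:hat} by at most
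\[
C\alpha\,\E\big[(1+\|\omega\|)^2\,\mathbf 1_{\|\omega\|>cT}\big]\le e^{-c'\sqrt\alpha}.
\]
The block \eqref{eq:plain} does not involve the loss.

\paragraph{In the minimizer} Suppose $\hat W\in\mathcal B$. Write $r_j(U)$ for the value of $r$ at $A_jU$, and put
\[
\varepsilon=\big\langle(\|r_j(W)\|-T/2)_+^2\big\rangle .
\]
By \eqref{eq:field}, $\|A_jW-\omega_j\|\le1$ for all $j$ w.h.p. Lemma \ref{lem:lln} then gives $\varepsilon\le Ce^{-cT^2}+o(1)$. Next,
\[
\|r-\chi(r)\|\le\sqrt p\,(\|r\|-T)_+\le\frac{\sqrt p}{2T}(\|r\|-T/2)_+^2 .
\]
Since $\sigma$ is bounded, it follows that $|F(U)-F_\emptyset(U)|\le(C/T)(\varepsilon+\|U-W\|^2)$ for every $U$. Strong convexity and \eqref{eq:almost} now give
\[
\frac{c_0}4\|\hat W-W\|^2\le F_\emptyset(\hat W)-F_\emptyset(W)\le\frac CT\big(\varepsilon+\|\hat W-W\|^2\big)+o(1).
\]
For $T$ large, the quadratic term on the right is absorbed on the left. Since $T^2=\sqrt\alpha$, we get $\|\hat W-W\|\le e^{-c\sqrt\alpha}$ w.h.p. The summary statistics are Lipschitz on $\mathcal B$, so Result \ref{res:positive} follows after decreasing $c$. \qed

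\end{document}
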